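\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ho}{\mathcal{H}^{1}}

\title{On the sharp continuity of the $p$-compliance among connected sets\\ and the absolute continuity of their reaction, for $p$ close to $N-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N\ge3$, let $p>N-1$ be close enough to $N-1$, and let the load be in $L^{p'}$. We prove that the $p$-compliance is H\"older continuous for the Hausdorff distance among all nonempty closed connected sets, with the optimal exponent $(p-N+1)/(p-1)$. We also prove that the reaction, or $p$-harmonic measure, of every such set is absolutely continuous with respect to $\Ho$. The constants depend neither on the shape nor on the length of the set. For large $p$ and suitable loads, we construct a connected set of finite length for which both conclusions fail.
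\end{abstract}

\section{Introduction}

Fix a dimension $N\ge3$, an exponent $p>N-1$ and a bounded open set $\Omega\subset\R^N$, and put
\[
n=N-1,\qquad \beta=\frac{p-n}{p-1}\in(0,1).
\]
The load $f$ lies in $L^{q_0}(\Omega)$, where $q_0=(p^*)'$ if $p<N$, $q_0>1$ if $p=N$, and $q_0=1$ if $p>N$. For a closed set $\Sigma\subset\overline\Omega$, let $u_\Sigma$ be the minimizer of
\[
E(u)=\frac1p\int_\Omega|\nabla u|^p\,dx-\int_\Omega fu\,dx
\]
over $W^{1,p}_0(\Omega\setminus\Sigma)$. The $p$-compliance of $\Sigma$ is $C_{f,\Omega}(\Sigma)=-E(u_\Sigma)$. When $f$ and $u_\Sigma$ are extended by zero, $f+\Delta_pu_\Sigma$ is a finite measure carried by $\Sigma\cup\partial\Omega$ (Lemma~\ref{kato}). Its restriction $\mu_\Sigma$ to $\Sigma$ is the \emph{reaction} of $\Sigma$: it tells how much of the load each part of the support bears. Where $f=0$ and $u_\Sigma\ge0$, it is the $p$-harmonic measure associated with $u_\Sigma$.

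The optimal $p$-compliance problem asks to minimize $C_{f,\Omega}$, under a penalization or a constraint on length, over the class $\mathcal K(\Omega)$ of closed connected proper subsets of $\overline\Omega$ (see \cite{BS,CLLS,Bul2}). Bulanyi \cite{Bul} showed that there is no solution once connectedness is dropped. In his construction, many tiny segments of arbitrarily small total length make the compliance almost zero, and so bear almost all the load. This suggests two questions about what connectedness provides.
\begin{enumerate}
\item What is the modulus of continuity of $C_{f,\Omega}$ on connected sets, for the Hausdorff distance $d_H$?
\item Can a subset of small length bear a fixed part of the load when the whole support is connected?
\end{enumerate}

Continuity without a rate is due to \v{S}ver\'ak \cite{Sv} for $N=p=2$ and to Bucur and Trebeschi \cite{BT} in general. For linear equations, rates are known under regularity assumptions on the boundary \cite{SS}. Davies \cite{Dav} obtained rates whose exponent is determined by the constant in a Hardy inequality. Hardy inequalities hold outside uniformly fat sets \cite{Lew}, but without the sharp constant that the optimal exponent requires.

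For $N=p=2$, the second question is the subject of the theorems of F. and M. Riesz \cite{RR} and of Makarov \cite{Mak}. Planar results of Makarov type for $p\neq2$ are in \cite{LNP,Lew2}. Following Wolff \cite{Wol}, Akman \cite{Akm} constructed boundaries of codimension one and locally finite measure whose $p$-harmonic measure charges a null set. In higher codimension, Lewis and Nystr\"om \cite{LN} proved boundary Harnack inequalities. David, Feneuil and Mayboroda \cite[Section 1.1]{DFM} then raised the question of absolute continuity of $p$-harmonic measure for suitable $p$, in their work on flat Lipschitz graphs.

We answer both questions for $p$ close to $N-1$, in every dimension $N\ge3$, assuming only connectedness. We write $\Sigma_r=\{x:\dist(x,\Sigma)\le r\}$, and $\Ho_\infty(A)$ for the infimum of $\sum\diam A_i$ over countable covers of $A$.

\begin{theorem}\label{T1}
For every $N\ge3$ there exists $p_N\in(N-1,N)$ with the following property. Let $N-1<p<p_N$ and $f\in L^{p'}(\Omega)$. Then, for all nonempty $\Sigma,\Sigma'\in\mathcal K(\Omega)$,
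\[
|C_{f,\Omega}(\Sigma)-C_{f,\Omega}(\Sigma')|\le C\,\|f\|_{p'}^{p'}\,d_H(\Sigma,\Sigma')^{\beta},
\]
where $C=C(N,p,\diam\Omega)$. For no $f\ne0$ can $\beta$ be replaced by a larger exponent.
\end{theorem}

\begin{theorem}\label{T2}
Let $N\ge3$ and $N-1<p<p_N$, and let $\Sigma\in\mathcal K(\Omega)$ have finite or infinite length. For every $f\in L^{q_0}(\Omega)$, the measure $|\mu_\Sigma|$ vanishes on $\Ho$-null sets. If $f\in L^{p'}(\Omega)$, then
\begin{equation}\label{content}
|\mu_\Sigma|(A)\le C\,\|f\|_{p'}\,\Ho_\infty(A)^{1/p}\qquad\text{for every Borel set }A.
\end{equation}
If in addition $\Ho(\Sigma)<+\infty$, then $\mu_\Sigma=k\,\Ho|_\Sigma$ with $\|k\|_{L^{p'}(\Sigma)}\le C\|f\|_{p'}$. Here $C=C(N,p,\diam\Omega)$.
\end{theorem}

An upper bound on $p$ is necessary in both theorems.

\begin{theorem}\label{T3}
For every $N\ge3$ there exists $P_N>N$ such that the following holds for $p\ge P_N$. Let $\Omega$ be connected, let $f\in L^1(\Omega)$ be nonnegative and nonzero, and suppose that $f$ vanishes on an open ball $B\subset\Omega$. Then $B$ contains a compact connected set $\Sigma$ of finite length such that $\mu_\Sigma$ charges a compact $\Ho$-null set and
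\[
\lim_{r\to0+}r^{-\beta}\bigl(C_{f,\Omega}(\Sigma)-C_{f,\Omega}(\Sigma_r)\bigr)=+\infty .
\]
\end{theorem}

We do not determine the best values of $p_N$ and $P_N$, and we claim nothing for exponents between them.

Theorems~\ref{T1} and~\ref{T2} come from a weighted Hardy inequality which holds outside every continuum with exactly the constant of a straight line. To prove it, we construct a vector field whose divergence is negative and dominates the square of its deviation from the field of a line (Proposition~\ref{field}). The field is obtained by placing charges on the hyperplane sections of $\Sigma$ and switching off each charge at the scale where it merges with another.

Several ideas are borrowed. The flatness numbers are those of Jones \cite{Jon}, and their relation to Crofton's formula and to hyperplanes that meet a curve twice appears in Bishop \cite{Bis}. Feneuil \cite{Fen} compared the Coulomb field of a uniformly rectifiable set with the gradient of a regularized distance. The passage from a Hardy inequality to energy decay follows the idea of \cite{Dav}. The iteration behind Theorem~\ref{T3} is in the spirit of \cite{Wol,Akm}.

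\section{Preliminaries}

A continuum is a nonempty compact connected set. It is \emph{polygonal} if it is a finite union of nondegenerate segments. We write $d=\dist(\cdot,\Sigma)$, and $d_L=\dist(\cdot,L)$ for a line $L$. The letters $c,C$ denote positive constants that may change from line to line.

Since $p>2$, uniform convexity gives
\begin{equation}\label{conv}
E(v)-E(u_\Sigma)\ge c\int|\nabla(v-u_\Sigma)|^p\,dx\qquad\forall v\in W^{1,p}_0(\Omega\setminus\Sigma).
\end{equation}
If $\Sigma_r\subset\Omega$, the choice $v=u_{\Sigma_r}$ yields
\begin{equation}\label{conv2}
C_{f,\Omega}(\Sigma)-C_{f,\Omega}(\Sigma_r)\ge c\int_{\Sigma_r}|\nabla u_\Sigma|^p\,dx .
\end{equation}

\begin{lemma}\label{kato}
Let $u,\tilde u$ be the minimizers for the same set $\Sigma$ and for loads $f,\tilde f$. Put $g=f-\tilde f$ and $F=|\nabla u|^{p-2}\nabla u-|\nabla\tilde u|^{p-2}\nabla\tilde u$. Then $\nu=g+\dv F$ is a finite measure on $\R^N$, and for every Lipschitz function $\varphi\ge0$,
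\begin{equation}\label{katoeq}
\int\varphi\,d|\nu|\le\int|g|\varphi\,dx+\int|F||\nabla\varphi|\,dx .
\end{equation}
In particular, $|\nu|(\R^N)\le\|f-\tilde f\|_1$.
\end{lemma}

\begin{proof}
Let $A_\pm=\{\pm(u-\tilde u)>0\}$. Test the difference of the equations with $\varphi\min\{(u-\tilde u)^\pm/t,1\}$, use $F\cdot\nabla(u-\tilde u)\ge0$, and let $t\to0+$. This shows that
\[
\nu_\pm=\pm\bigl(g1_{A_\pm}+\dv(F1_{A_\pm})\bigr)
\]
are nonnegative measures. As $F=0$ a.e. on $\{u=\tilde u\}$, we have $\nu=\nu_+-\nu_-+g1_{\{u=\tilde u\}}$, and \eqref{katoeq} follows.
\end{proof}

\begin{rem}\label{comp}
The same test function gives a local comparison. Let $u\le\tilde u$ be continuous $W^{1,p}$ functions on an open set $O$, which vanish on $\Sigma\cap O$ and are $p$-harmonic in $O\setminus\Sigma$. Then $\Delta_pu\le\Delta_p\tilde u$ in $O$. We also note that $\Delta_p(d_L^\beta)=\omega\,\Ho|_L$, where $\omega=\beta^{p-1}|\mathbb S^{n-1}|$.
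\end{rem}

\begin{lemma}\label{tube}
Let $\Sigma\in\mathcal K(\Omega)$ satisfy $0<\Ho(\Sigma)<+\infty$, and suppose that
\[
\Lambda=\liminf_{r\to0+}r^{-\beta}\int_{\Sigma_r}|\nabla u_\Sigma|^p\,dx<+\infty .
\]
Then $\mu_\Sigma=k\,\Ho|_\Sigma$ with $\|k\|_{L^{p'}(\Sigma)}\le C(N)\Lambda^{1/p'}$.
\end{lemma}

\begin{proof}
Let $\varphi\ge0$ be Lipschitz. Apply \eqref{katoeq}, with $\tilde f=0$, to $\varphi\,(1-d/r)^+$. Since $|\Sigma|=0$ and $\beta/p'+n/p=1$, H\"older's inequality gives
\[
\int\varphi\,d|\mu_\Sigma|\le o(1)+\Bigl(r^{-\beta}\int_{\Sigma_r}|\nabla u_\Sigma|^p\Bigr)^{1/p'}\Bigl(r^{-n}\int_{\Sigma_r}\varphi^p\Bigr)^{1/p}.
\]
By connectedness, $\Ho(\Sigma\cap\overline B(x,2r))\ge r$ for $x\in\Sigma_r$ and small $r$. Fubini's theorem then gives $\limsup r^{-n}\int_{\Sigma_r}\varphi^p\le C\int_\Sigma\varphi^p\,d\Ho$. We conclude by duality.
\end{proof}

Fix a smooth radial function $\zeta\ge0$, $\zeta\not\equiv0$, supported in $B(0,1/4)$. For $x\notin\Sigma$ define the regularized distance
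\[
\rho(x)=\int_{\R^N\setminus\Sigma}\zeta\Bigl(\frac{x-y}{d(y)}\Bigr)d(y)^{1-N}\,dy ,
\]
and put $\rho=0$ on $\Sigma$. When $\Sigma$ is a line $L$, symmetry and scaling show that $\rho$ is a multiple of $d_L$. We normalize $\zeta$ so that $\rho=d_L$ in this case.

\begin{lemma}\label{rho}
With constants depending only on $N$, we have $cd\le\rho\le Cd$, and $\rho$ is $C$-Lipschitz. If $x\notin\Sigma$, $\delta\le1/10$ and $|d-d_L|\le\delta d(x)$ on $B(x,d(x)/2)$, then
\[
|\rho(x)-d_L(x)|\le C\delta d(x),\qquad|\nabla\rho(x)-\nabla d_L(x)|\le C\delta .
\]
If $\Sigma^k\to\Sigma$ in the Hausdorff distance, the corresponding functions converge to $\rho$ in $C^1_{loc}(\R^N\setminus\Sigma)$.
\end{lemma}

\begin{proof}
The integrand vanishes unless $|x-y|\le d(x)/3$. On $B(x,d(x)/2)$ the number $d(y)$ is comparable to $d(x)$, and the integrand and its $x$-gradient are smooth functions of this number. All the assertions follow by differentiating under the integral sign.
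\end{proof}

On hyperplanes $H=\{y:y\cdot\theta=t\}$, $\theta\in\mathbb S^{N-1}$, we use the measure $dH=c_N\,d\theta\,dt$. It is normalized by Crofton's formula
\begin{equation}\label{crofton}
\int\sum_{y\in H\cap L}g(y)\,dH=\int_Lg\,d\Ho\qquad\text{for every line }L .
\end{equation}

\begin{lemma}\label{two}
Let $I,I'$ be disjoint segments on lines $L,L'$. The hyperplanes that meet both have measure at least
\[
c(N)\int_I\int_{I'}\frac{d_L(y')\,d_{L'}(y)}{|y-y'|^3}\,dy'\,dy .
\]
\end{lemma}

\begin{proof}
Let $e,e'$ be unit directions of $L,L'$. By the coarea formula, the measure in question equals
\[
c_N\int_I\int_{I'}\frac1{|y-y'|}\int_{\mathbb S^{N-1}\cap(y-y')^\perp}|\theta\cdot e|\,|\theta\cdot e'|\,d\theta\,dy'\,dy .
\]
By homogeneity and compactness, the inner integral is at least $c$ times the product of the lengths of the projections of $e$ and $e'$ on $(y-y')^\perp$. These lengths are $d_L(y')/|y-y'|$ and $d_{L'}(y)/|y-y'|$.
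\end{proof}

The last result of this section is used only for Theorem~\ref{T3}.

\begin{theorem}\label{bhp}
Let $p>N-1$, let $L$ be a line and let $O$ be a ball centered on $L$. If $u\in C(O)$ vanishes on $L$ and is positive and $p$-harmonic in $O\setminus L$, then $u/d_L^\beta$ extends to a positive continuous function on $O$.
\end{theorem}

\begin{proof}
This is the H\"older continuity of the logarithm of the ratio of two positive solutions, proved in \cite{LN}, applied to $u$ and $d_L^\beta$.
\end{proof}

\section{Proofs of Theorem~\ref{T1} and Theorem~\ref{T2}}

The main step is the following geometric statement, in which $p$ plays no role. For a line, the field $d_L^{1-n}\nabla d_L$ satisfies it with $\varepsilon=0$.

\begin{prop}\label{field}
Let $N\ge3$. There exist $c_0,C_0>0$, depending only on $N$, such that every continuum $\Sigma\subset\R^N$ admits a locally bounded vector field $V$ on $\R^N\setminus\Sigma$ with the following property. The function
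\[
\varepsilon=|\rho^{n-1}V-\nabla\rho|+\bigl||\nabla\rho|-1\bigr|
\]
satisfies $\varepsilon\le C_0$, and
\begin{equation}\label{div}
\dv V\le-c_0\,\varepsilon^2\rho^{-n}\qquad\text{in }\mathcal D'(\R^N\setminus\Sigma).
\end{equation}
\end{prop}

\begin{proof}
All constants in this proof depend only on $N$. Every continuum is a Hausdorff limit of polygonal continua. The conclusion passes to local weak-$*$ limits of the fields, by Lemma~\ref{rho} and because $\varepsilon^2$ is convex in $V$. We therefore assume that $\Sigma$ is polygonal.

\medskip
\noindent\textit{Step 1. Flatness numbers.}
Let $\tau=10^{-3}$. For each $j\in\mathbb Z$ choose a maximal $\tau^j$-separated subset of $\Sigma$. Each of its points defines a \emph{cell} $Q$ of generation $j$, with center $x_Q$ at this point, size $r_Q=\tau^j$ and ball $B_Q=\overline B(x_Q,100r_Q)$. The balls of one generation have bounded overlap. Give each $Q$ a parent $P$ of generation $j-1$ with $|x_Q-x_P|\le r_P$. Then $B_Q\subset B_P$.

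Let $\delta_Q\le100$ be the least number such that $\Sigma\cap B_Q$ lies within $\delta_Qr_Q$ of some line $L_Q$ through $x_Q$. We call $Q$ \emph{crossed} if $\Sigma\cap B_Q$ has a component of diameter at least $150r_Q$. Put
\[
b_Q=\min\{\delta_Q,1\}\ \text{ if $Q$ is crossed},\qquad b_Q=1\ \text{ otherwise}.
\]
Thus $\delta_Q\le100b_Q$. Let $z$ be the coordinate along $L_Q$ with origin $x_Q$. Then
\begin{equation}\label{cross}
b_Q<1\ \Longrightarrow\ \text{the $z$-projection of a component of $\Sigma\cap B_Q$ contains }[-48r_Q,48r_Q].
\end{equation}
If $Q=Q_0,Q_1,Q_2,\dots$ are the successive ancestors of $Q$, we set
\[
a_Q=\sum_{k\ge0}\tau^kb_{Q_k}^2=b_Q^2+\tau a_{Q_1}\le2 .
\]
Finally, let $\delta_Q^*=\delta_Q$ if $\diam\Sigma\ge\tau r_Q/4$, and $\delta^*_Q=0$ otherwise. We claim that
\begin{gather}
b_Q\le Cb_P\qquad\text{if }r_Q=\tau r_P\text{ and }|x_Q-x_P|\le10r_P,\label{near}\\
m_P:=\sum_{Q\text{ child of }P}a_Qr_Q\le\tfrac12a_Pr_P+C(\delta_P^*)^2r_P.\label{children}
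\end{gather}

If $\delta_P>\tau/4$, both are clear, because $\delta_P^*=\delta_P$ and $P$ has boundedly many children. So let $\delta_P\le\tau/4$. Put $s=\tau r_P$, and let $z$ be the coordinate along $L_P$. The $z$-coordinates of the centers of the children are $s/2$-separated, so there are at most $5/\tau$ children.

A cell $Q$ as in \eqref{near} satisfies $\delta_Q\le2\delta_P/\tau$. It is crossed as soon as the projection of a component of $\Sigma\cap B_P$ contains
\[
J_Q=[z(x_Q)-80s,\ z(x_Q)+80s].
\]
Indeed, this component contains an arc that crosses the slab $\{z\in J_Q\}$ without leaving it, and this arc lies in $B_Q$. By \eqref{cross}, if $P$ is crossed then so is $Q$. This proves \eqref{near}.

Next take three children $Q',Q,Q''$ with $z(x_{Q'})+80s\le z(x_Q)\le z(x_{Q''})-80s$. The component of $\Sigma\cap B_P$ containing $x_Q$ either equals $\Sigma$ or meets $\partial B_P$. Its projection contains $J_Q$ in the first case, and $J_{Q'}$ or $J_{Q''}$ in the second. So one of the three children is crossed. The coordinates of the children that are not crossed therefore lie in two intervals of length $80s$. There are at most $322$ such children, and there are none unless $b_P=1$. Moreover, if some child is crossed then $\delta_P^*=\delta_P$. Hence
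\[
m_P\le322\tau b_P^2r_P+C(\delta_P^*)^2r_P+5\tau a_Pr_P,
\]
which gives \eqref{children}.

\medskip
\noindent\textit{Step 2. A field with nonpositive divergence.}
Let $K=10^8$. Almost every hyperplane $H$ meets $\Sigma$ in a finite set. List this set as $y_1,y_2,\dots$, where each $y_i$ is as far as possible from $\{y_1,\dots,y_{i-1}\}$. We use the lexicographic order to choose $y_1$ and to break ties, so that the list depends measurably on $H$. Put
\[
t_H(y_1)=+\infty,\qquad t_H(y_i)=K\dist(y_i,\{y_1,\dots,y_{i-1}\}),\qquad X_H(s)=\{y\in\Sigma\cap H:t_H(y)>s\}.
\]
The numbers $t_H(y_i)$ are nonincreasing in $i$. Consequently:
\begin{itemize}
\item[(a)] distinct points of $X_H(s)$ are more than $s/K$ apart;
\item[(b)] every point of $\Sigma\cap H$ is within $s/K$ of $X_H(s)$.
\end{itemize}
Fix a smooth $\phi\ge0$ with $\phi=1$ on $[0,1]$ and $\phi=0$ on $[2,+\infty)$, and let $\Phi(\xi)=\phi(|\xi|)\xi$. For $x\notin\Sigma$ define
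\[
G_s(x)=\int\sum_{y\in X_H(s)}\Phi\Bigl(\frac{x-y}s\Bigr)dH,\qquad V_1(x)=\kappa\int_0^\infty G_s(x)\,s^{-N}ds .
\]
For a line $L$, define likewise $G_s^L(x)=\int_L\Phi((x-y)/s)\,d\Ho(y)$. The integral $\int_0^\infty\Phi(\xi/s)s^{-N}ds$ is a positive multiple of $\xi/|\xi|^N$. We can thus fix $\kappa>0$ by requiring that
\begin{equation}\label{linefield}
\kappa\int_0^\infty G_s^L\,s^{-N}ds=d_L^{1-n}\nabla d_L .
\end{equation}

By (a), the sum in $G_s(x)$ has boundedly many nonzero terms, and it vanishes unless $H$ meets $B(x,2s)$. So $|G_s(x)|\le Cs$, and $G_s(x)=0$ for $s\le d(x)/2$. Since $N\ge3$, the integrals converge absolutely and $|V_1|\le Cd^{1-n}$.

We have $\dv_\xi(\Phi(\xi/s)s^{-N})=-\partial_s(\phi(|\xi|/s)s^{-N})$. Integrating over $0<s<t_H(y)$, we find that, outside $\Sigma$,
\begin{equation}\label{divV1}
-\dv V_1(x)=\kappa\int\sum_{y\in\Sigma\cap H,\ t_H(y)<\infty}\phi\Bigl(\frac{|x-y|}{t_H(y)}\Bigr)t_H(y)^{-N}\,dH\ge0 .
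\end{equation}

\medskip
\noindent\textit{Step 3. The divergence controls the flatness.}
Let $\chi_P=1_{B_P}/|B_P|$. We claim that
\begin{equation}\label{gain}
-\dv V_1\ge c\sum_P(\delta_P^*)^2r_P\,\chi_P .
\end{equation}
Fix $P$ with $\delta_P^*>0$, and put $r=r_P$ and $\ell=\tau r/100$. Then $\diam\Sigma\ge25\ell$. For each $y\in\Sigma\cap B_P$, choose an arc in $\Sigma\cap\overline B(y,\ell)$ from $y$ to $\partial B(y,\ell)$. Let $I_y$ be its chord and $L_y$ the line containing $I_y$.

For $y,y'\in\Sigma\cap B_P$ with $|y-y'|\ge5\ell$, put $D(y,y')=\max_{I_{y'}}d_{L_y}$. The chords have length $\ell$, which is comparable to $r$. Hence each of the lines $L_y,L_{y'}$ stays within $CD(y,y')$ of the other in $B(x_P,1000r)$. In particular, $D(y,y')$ and $D(y',y)$ are comparable.

Choose $x'\in\Sigma$ with $|x'-x_P|=10\ell$. Every point of $\Sigma\cap B_P$ is at distance at least $5\ell$ from $x_P$ or from $x'$. It is therefore within $\sup D$ of $L_{x_P}$ or of $L_{x'}$, and in both cases within $C\sup D$ of $L_{x_P}$. So some pair $y,y'$ satisfies $D(y,y')\ge c\delta_Pr$.

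The mean of the norm of an affine map over a segment is comparable to its maximum. By Lemma~\ref{two}, the hyperplanes meeting both $I_y$ and $I_{y'}$ thus have measure at least $c\delta_P^2r$. Such a hyperplane $H$ meets the two arcs, at points at least $3\ell$ apart. Since $K\ell=1000r$, property (b) gives two distinct points of $X_H(1000r)$ within $2\ell$ of $B_P$. They are at most $201r$ apart. By (a), one of them, say $q$, satisfies
\[
1000r<t_H(q)\le201Kr .
\]
For every $x\in B_P$, the term of $q$ in \eqref{divV1} is at least $cr^{-N}$.

For a fixed $x$, a given pair $(H,q)$ is used by boundedly many cells $P$ with $x\in B_P$, because $t_H(q)$ determines $r_P$ up to a bounded factor. Summing over $P$ gives \eqref{gain}.

\medskip
\noindent\textit{Step 4. Comparison with a line at one scale.}
We show that, for every cell $Q$,
\begin{equation}\label{onescale}
|G_s(x)-G_s^{L_Q}(x)|\le Cb_Qr_Q\qquad\text{if }|x-x_Q|\le3r_Q\text{ and }\tau r_Q/4\le s\le r_Q .
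\end{equation}
Write $b,r,L$ for $b_Q,r_Q,L_Q$. We may assume that $b<1$. By \eqref{crofton}, both terms are integrals over hyperplanes. Only those meeting $\overline B(x_Q,5r)\cap\{d_L\le br\}$ contribute. Let $\theta$ be the normal of such a hyperplane $H$, and put $\alpha=|\theta\cdot e|$, where $e$ is a unit direction of $L$. For fixed $\theta$, the corresponding offsets $t$ have measure at most $(10\alpha+2b)r$.

Let $C_1=16K/\tau$. The integrands are bounded, so the normals with $\alpha\le C_1b$ contribute at most $Cbr$.

Suppose that $\alpha>C_1b$, and let $H\cap L=\{y_H\}$. Every point of $H\cap\{d_L\le br\}$ is within $2br/\alpha\le s/(2K)$ of $y_H$. In particular $|y_H-x_Q|\le6r$. The component in \eqref{cross} has points on both sides of $H$, so $\Sigma\cap H\cap B_Q$ is not empty. By (a) and (b), $X_H(s)$ has exactly one point in $B_Q$, and this point is within $2br/\alpha$ of $y_H$. The two integrands thus differ by at most $Cb/\alpha$, on a set of offsets of measure at most $C\alpha r$. Integration in $\theta$ proves \eqref{onescale}.

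\medskip
\noindent\textit{Step 5. Summation over the scales.}
Fix $x\notin\Sigma$. Choose a cell $Q_0$ with $\tau r_{Q_0}<d(x)\le r_{Q_0}$ and $|x-x_{Q_0}|\le2r_{Q_0}$. Let $Q_k$ be its ancestors, with data $r_k,b_k,L_k$. Then $|x-x_{Q_k}|\le3r_k$. We claim that, at the point $x$,
\begin{equation}\label{close}
|\rho^{n-1}V_1-\nabla\rho|+\bigl||\nabla\rho|-1\bigr|\le C\sqrt{a_{Q_0}} .
\end{equation}
The left side is bounded, so we may assume that $b_0\le\tau/10$. By \eqref{cross}, $|d-d_{L_0}|\le b_0r_0$ on $B(x,d(x)/2)$. Hence Lemma~\ref{rho} applies with $\delta=b_0/\tau$. Also $G_s(x)=G_s^{L_0}(x)=0$ for $s<\tau r_0/4$.

The angle between $L_i$ and $L_{i+1}$ is at most $C(b_i+b_{i+1})$. Indeed, either $b_i=1$, or $\Sigma\cap B_{Q_i}$ contains two points at least $150r_i$ apart, and both lines pass near them. Moreover, the point $x_{Q_0}\in L_0$ is within $Cb_kr_k$ of $L_k$. Since $\Phi$ is Lipschitz and compactly supported, these facts and \eqref{onescale} give
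\[
|G_s(x)-G_s^{L_0}(x)|\le Cr_k\sum_{i=0}^kb_i\qquad\text{for }\tau r_k/4\le s\le r_k .
\]
Using \eqref{linefield}, $N\ge3$ and the Cauchy--Schwarz inequality, we obtain at $x$
\[
|V_1-d_{L_0}^{1-n}\nabla d_{L_0}|\le C\sum_{k\ge0}r_k^{2-N}\sum_{i=0}^kb_i\le Cd^{1-n}\sum_{i\ge0}\tau^ib_i\le Cd^{1-n}\sqrt{a_{Q_0}} .
\]
With Lemma~\ref{rho}, this proves \eqref{close}.

\medskip
\noindent\textit{Step 6. A correction.}
Estimate \eqref{gain} involves $\delta_P^*$, which vanishes for instance at the end of a segment, while \eqref{close} involves $a_P$. We add a field that turns one into the other.

For each cell $Q$ with parent $P$, there is a field $W_Q$ supported in $B_P$ such that
\[
\dv W_Q=\chi_P-\chi_Q,\qquad|W_Q|\le Cr_P^{1-N}.
\]
To obtain it, deform $B_P$ into $B_Q$ by interpolating centers and radii linearly, and integrate in time the flux of the uniform probability density. Put $T=\sum_Qa_Qr_QW_Q$. This series, and the next one, converge locally uniformly outside $\Sigma$. By \eqref{children},
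\begin{equation}\label{divT}
\dv T=\sum_P(m_P-a_Pr_P)\chi_P\le\sum_P\Bigl(C(\delta_P^*)^2-\frac{a_P}2\Bigr)r_P\chi_P .
\end{equation}

Let $x$ and $Q_k$ be as in Step 5. Since $m_P\le Ca_Pr_P$,
\[
|T(x)|\le C\sum_{P:\,x\in B_P}a_Pr_P^{2-N}.
\]
A cell $P$ in this sum has $r_P=\tau^{-k}r_0$ with $k\ge-1$. The center of its $i$-th ancestor is within $4r_{k+i+1}$ of the center of $Q_{k+i+1}$. So \eqref{near} gives $a_P\le Ca_{Q_{k+1}}\le C\tau^{-k}a_{Q_0}$. As $a_P\le\sqrt{2a_P}$, we get
\begin{equation}\label{sizeT}
|T(x)|\le Cd(x)^{1-n}\sqrt{a_{Q_0}}\sum_{k\ge-1}\tau^{k(N-5/2)}\le Cd(x)^{1-n}\sqrt{a_{Q_0}} .
\end{equation}

Now let $V=V_1+c_*T$ with $c_*>0$ small. By \eqref{close} and \eqref{sizeT}, $\varepsilon(x)^2\le Ca_{Q_0}\le2C$. By \eqref{gain} and \eqref{divT}, and since $x\in B_{Q_0}$,
\[
\dv V(x)\le-\frac{c_*}2\sum_Pa_Pr_P\chi_P(x)\le-c\,a_{Q_0}\,d(x)^{-n}.
\]
These two estimates give \eqref{div}.
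\end{proof}

We now deduce the Hardy inequality, with a weight truncated at a variable distance from $\Sigma$. Given a continuum $\Sigma$, a Lipschitz function $h$ on $\R^N$ with $\inf h>0$, and a function $u$, we write
\[
U=\{\rho<h\},\qquad w=\max\{\rho,h\}^{-\beta},\qquad m=\beta|u|/\rho .
\]
Integrals involving $\rho^{-1}$ are taken outside $\Sigma$. This loses nothing, since our functions $u$ and their gradients vanish a.e. on $\Sigma$.

\begin{lemma}\label{hardy}
There exist $p_N\in(n,N)$ and $\eta\in(0,1/(8N))$, depending only on $N$, such that the following holds. If $n<p<p_N$, $h$ is $\eta$-Lipschitz and $u\in W^{1,p}_0(\Omega\setminus\Sigma)$, then
\begin{equation}\label{H}
\int_{U^c}w\,m^p|\nabla\rho|^p+\frac14\int_Uw\,m^p\le\int_{U^c}w|\nabla u|^p+\frac32\int_Uw|\nabla u|^p .
\end{equation}
\end{lemma}

\begin{proof}
The constants in this proof depend only on $N$, and not on $p\in(n,N)$. By density and Fatou's lemma, we may assume that $u\in C_0^\infty(\Omega\setminus\Sigma)$. Put $v=\rho^{n-1}V$ and $e=\nabla\rho$. We can write $\nabla w=-\beta w\xi/\rho$, where $\xi=e$ a.e. in $U^c$ and $|\xi|\le\eta$ a.e. in $U$.

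Test \eqref{div} with $\beta^{p-1}w\rho^{n-p}|u|^p$. Since $p-n=\beta(p-1)$, we obtain
\begin{equation}\label{tested}
\frac{c_0}\beta\int w\,\varepsilon^2m^p\le\int w\,\mathcal R,\qquad\mathcal R=p\,m^{p-1}|v||\nabla u|-m^p\,v\cdot\bigl((p-1)e+\xi\bigr).
\end{equation}

The function
\[
\mathcal B(v,e)=(p-1)|v|^{p'}-p\,v\cdot e+|e|^p
\]
is nonnegative. It vanishes on $\{v=e,\ |e|=1\}$ and is smooth near this set. As $\varepsilon\le C_0$, it follows that $\mathcal B(v,e)\le C\varepsilon^2$. In $U^c$, Young's inequality therefore gives
\[
\mathcal R\le|\nabla u|^p-m^p|e|^p+m^p\mathcal B(v,e)\le|\nabla u|^p-m^p|e|^p+C\varepsilon^2m^p .
\]

In $U$ we use Young's inequality in the form
\[
p\,m^{p-1}|v||\nabla u|\le\tfrac32|\nabla u|^p+(p-1)\bigl(\tfrac23\bigr)^{1/(p-1)}|v|^{p'}m^p .
\]
Since $p\ge2$, we have $(p-1)\bigl(1-(2/3)^{1/(p-1)}\bigr)\ge1/3$. Also $|v|^{p'}$ and $v\cdot e$ differ from $1$ by at most $C\varepsilon$. Thus, for small $\eta$,
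\[
\mathcal R\le\tfrac32|\nabla u|^p+\bigl(-\tfrac13+C\varepsilon+C\eta\bigr)m^p\le\tfrac32|\nabla u|^p-\tfrac14m^p+C\varepsilon^2m^p\qquad\text{in }U.
\]
Choose $p_N$ so that $c_0/\beta\ge C$ for $n<p<p_N$. The terms in $\varepsilon^2$ are then absorbed by the left side of \eqref{tested}, and \eqref{H} follows.
\end{proof}

In the rest of this section, $n<p<p_N$ and constants depend only on $N$, $p$ and $\diam\Omega$.

\begin{lemma}\label{energy}
Let $\Sigma\in\mathcal K(\Omega)$ be nonempty, $\|f\|_{p'}\le1$ and $u=u_\Sigma$. Then $\|u/d\|_p\le C$. Moreover, for every $\eta$-Lipschitz function $h$ with $\inf h>0$,
\[
\int_{\{\rho<h\}}h^{-\beta}\Bigl(|\nabla u|^p+\frac{|u|^p}{d^p}\Bigr)dx\le C .
\]
\end{lemma}

\begin{proof}
The equation and Poincar\'e's inequality give $\|\nabla u\|_p\le C$. Taking for $h$ a large constant in \eqref{H}, we get $\|u/d\|_p\le C$. Hence, for any $h$,
\[
\int|fu|w\le C\int|f||u|\,d^{-\beta}\le C .
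\]
The function $w$ is Lipschitz, so we may test the equation with $uw$:
\[
\int w|\nabla u|^p\le C+\int_{U^c}w\,m|\nabla\rho||\nabla u|^{p-1}+\eta\int_Uw\,m|\nabla u|^{p-1}.
\]
By Young's inequality,
\[
\int_Uw|\nabla u|^p+\frac1p\int_{U^c}w\bigl(|\nabla u|^p-m^p|\nabla\rho|^p\bigr)\le C+\eta\int_Uw\bigl(m^p+|\nabla u|^p\bigr).
\]
We bound the integral over $U^c$ from below by \eqref{H}. This is where the exact constant in \eqref{H} is needed. We find
\[
\Bigl(1-\frac3{2p}-\eta\Bigr)\int_Uw|\nabla u|^p+\Bigl(\frac1{4p}-\eta\Bigr)\int_Uw\,m^p\le C .
\]
Both coefficients are at least $1/(8N)$, because $2<p<N$ and $\eta<1/(8N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
By homogeneity we may assume that $\|f\|_{p'}=1$. Let $r=d_H(\Sigma,\Sigma')\in(0,\diam\Omega]$ and $u=u_\Sigma$. Lemma~\ref{energy}, with $h$ a constant multiple of $r$, gives
\begin{equation}\label{decay}
\int_{\Sigma_{3r}}\Bigl(|\nabla u|^p+\frac{|u|^p}{d^p}\Bigr)dx\le Cr^\beta .
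\end{equation}
Let $\psi=\min\{(d/r-2)^+,1\}$. It vanishes near $\Sigma'$, so $\psi u\in W^{1,p}_0(\Omega\setminus\Sigma')$. Therefore
\[
C_{f,\Omega}(\Sigma)-C_{f,\Omega}(\Sigma')\le E(\psi u)-E(u)\le C\int_{\Sigma_{3r}}\Bigl(|\nabla u|^p+\frac{|u|^p}{d^p}\Bigr)+3r\|u/d\|_p\le Cr^\beta .
\]
Exchanging $\Sigma$ and $\Sigma'$ proves the estimate.

Now let $f\ne0$, so that $u_\emptyset\ne0$. Since $p>N-1$, Sobolev functions have traces on segments. By Fubini's theorem there is a segment $\Sigma\subset\Omega$ on which the trace of $u_\emptyset$ is not zero. Then $\mu_\Sigma\neq0$, for otherwise $u_\Sigma$ would solve the equation in all of $\Omega$ and would equal $u_\emptyset$. Lemma~\ref{tube} and \eqref{conv2} give
\[
\liminf_{r\to0+}r^{-\beta}\bigl(C_{f,\Omega}(\Sigma)-C_{f,\Omega}(\Sigma_r)\bigr)>0 .
\]
For small $r$ we have $\Sigma_r\in\mathcal K(\Omega)$ and $d_H(\Sigma,\Sigma_r)=r$. So $\beta$ is optimal.
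\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Assume first that $\|f\|_{p'}=1$, and let $\nu=|\mu_\Sigma|$. By Lemma~\ref{kato}, $\nu(\R^N)\le C$. For $\lambda\ge1$, let $S_\lambda$ be the set of $x\in\Sigma$ such that $\nu(B(x,r))>\lambda r$ for some $r>0$. For each $x\in S_\lambda$ we can choose $r_x\le C$ with
\[
\nu(B(x,r_x))>\lambda r_x,\qquad\nu(B(x,r))\le\lambda r\quad\text{for all }r\ge2r_x .
\]
Fix $C_2\ge1$ with $\rho\le C_2d$, and let $C_3=4C_2/\eta$. Vitali's lemma gives disjoint balls $B(x_i,C_3r_i)$, with $r_i=r_{x_i}$, such that the balls $B(x_i,5C_3r_i)$ cover $S_\lambda$. By \eqref{katoeq} and H\"older's inequality,
\[
\lambda^{p'}r_i\le r_i^{1-p'}\nu(B(x_i,r_i))^{p'}\le Cr_i^{-\beta}\int_{B(x_i,2r_i)}\bigl(|\nabla u_\Sigma|^p+r_i^{p'}|f|^{p'}\bigr)dx .
\]
For a finite set of indices, put
\[
h(x)=\max\Bigl\{\min_ir_i,\ \max_i\bigl(4C_2r_i-\eta|x-x_i|\bigr)\Bigr\}.
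\]
This function is $\eta$-Lipschitz, and $\rho<h\le4C_2r_i$ on $B(x_i,2r_i)$. Lemma~\ref{energy} thus gives $\lambda^{p'}\sum r_i\le C$, for every finite set of indices and hence for the whole family. Consequently
\[
\nu(S_\lambda)\le5C_3\lambda\sum r_i\le C\lambda^{1-p'} .
\]
A set $A'$ that meets $\Sigma\setminus S_\lambda$ has $\nu(A')\le\lambda\diam A'$. It follows that
\[
\nu(A)\le\lambda\,\Ho_\infty(A)+C\lambda^{1-p'}\qquad\forall\lambda\ge1 .
\]
Optimizing in $\lambda$ proves \eqref{content} when $\Ho_\infty(A)\le1$. Otherwise \eqref{content} follows from $\nu(\R^N)\le C$.

The bound on $k$ follows from \eqref{decay} and Lemma~\ref{tube} if $\Ho(\Sigma)>0$. If $\Ho(\Sigma)=0$, then $\mu_\Sigma=0$ by \eqref{content}.

Finally, let $f\in L^{q_0}(\Omega)$ and $\Ho(A)=0$. Lemma~\ref{kato} and \eqref{content} give $|\mu_\Sigma|(A)\le\|f-\tilde f\|_1$ for every $\tilde f\in L^{p'}(\Omega)$. Hence $|\mu_\Sigma|(A)=0$.
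\end{proof}

\section{Proof of Theorem~\ref{T3}}

The construction rests on two lemmas. The first says that, for large $p$, a small cross attached to a line shields a piece of the line much longer than itself.

Write $x=(x',z)\in\R^n\times\R$ and $s=|x'|$. Let $L=\{s=0\}$, let $X=\bigcup_{i=1}^n[-e_i,e_i]$, and put $M=64n$. The length of $X$ is $1/64$ of that of $\{0\}\times[-M,M]$.

\begin{lemma}\label{shield}
There exist $R>0$ and $P_N>N$, depending only on $N$, such that the following holds for $p\ge P_N$. Let $u$ be continuous on $\overline B(0,R+1)$ and $p$-harmonic where it is positive. Suppose that $0\le u\le s^\beta$ and $u=0$ on $X$. Then
\[
\limsup_{x\to(0,z)}\frac{u(x)}{s^\beta}\le3^{-1/(p-1)}\qquad\text{for }|z|\le M .
\]
\end{lemma}

\begin{proof}
Put $c_1=1/(2\sqrt n)$, $D=\sqrt n\,(4M^2+1)$ and $R=4D/c_1$. Let $x$ satisfy $s=D$ and $|z|\le2M$. Some endpoint $y$ of $X$ has $x\cdot y\ge D/\sqrt n$, and then $|x-y|\le D-c_1$.

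Let $\gamma=(p-N)/(p-1)$. In $B(y,R)\cap\{u>0\}$, compare $u$ with the $p$-harmonic function $(R+1)^\beta(|\cdot-y|/R)^\gamma$. This gives
\[
u(x)^{1/\beta}\le(R+1)\Bigl(\frac{D-c_1}R\Bigr)^{\gamma/\beta}.
\]
As $p\to+\infty$, the right side tends to $(1+1/R)(D-c_1)\le D-3c_1/4$. So $u(x)^{1/\beta}\le D-c_1/2$ for large $p$.

In the cylinder $Z=\{s<D,\ |z|<2M\}$, consider
\[
v=s(1-t\psi),\qquad\psi=\frac12+\frac{s^2}{2D^2}-\frac{z^2}{4M^2},\qquad0<t\le\frac{c_1}{2D}.
\]
We have $\psi\le1$ in $\overline Z$, and $\psi\le0$ where $|z|=2M$. Hence $u\le v^\beta$ on $\partial Z$. For $s>0$, $\Delta_p(v^\beta)$ has the sign of
\[
(p-2)\frac{D^2v\,\nabla v\cdot\nabla v}{|\nabla v|^2}+\Bigl[\Delta v-(n-1)\frac{|\nabla v|^2}v\Bigr].
\]
The derivatives of $v$ are
\[
v_s=1-t\psi-\frac{ts^2}{D^2},\quad v_z=\frac{tsz}{2M^2},\quad v_{ss}=-\frac{3ts}{D^2},\quad v_{sz}=\frac{tz}{2M^2},\quad v_{zz}=\frac{ts}{2M^2}.
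\]
Thus the quotient equals $-3ts/D^2+O(t^2s)$. The bracket equals
\[
v_{ss}+v_{zz}+(n-1)\frac{v_s\,ts^2/D^2-v_z^2}{v}=O(ts).
\]
The implied constants depend only on $N$. Fix $t=t(N)$ so small that the quotient is at most $-ts/D^2$. For large $p$, the function $v^\beta$ is then a supersolution in $Z\setminus L$, and so $u\le v^\beta$ in $Z$.

Since $\psi\ge1/4$ for $|z|\le M$, the upper limit in the statement is at most $(1-t/4)^\beta$. This is less than $3^{-1/(p-1)}$ for large $p$.
\end{proof}

From now on $p$, $\Omega$, $f$ and $B$ are as in Theorem~\ref{T3}. Since $f\ge0$, the reactions are nonnegative measures.

Let $\Sigma\subset B$ be a polygonal continuum. Call a point of $\Sigma$ \emph{regular} if $\Sigma$ coincides with a line near it. All but finitely many points are regular. The set $\Omega\setminus\Sigma$ is connected, so $u_\Sigma>0$ there. By Theorem~\ref{bhp}, $u_\Sigma/d^\beta$ extends to a positive continuous function $g$ near the regular points. By Remark~\ref{comp}, $\mu_\Sigma=\omega g^{p-1}\Ho$ on the regular part of $\Sigma$.

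\begin{lemma}\label{step}
Let $\Sigma\subset B$ be a polygonal continuum, let $G_1,\dots,G_l$ be disjoint closed segments of regular points, and let $\delta>0$. One can attach to each $G_i$ a finite union $X_i$ of crosses, within distance $\delta$ of $G_i$, so that $\Sigma'=\Sigma\cup\bigcup X_i$ satisfies
\[
\Ho(X_i)=\tfrac1{64}\Ho(G_i),\qquad\mu_{\Sigma'}(G_i\setminus X_i)\le\tfrac12\mu_\Sigma(G_i),\qquad|\mu_{\Sigma'}(G_i\cup X_i)-\mu_\Sigma(G_i)|\le\delta .
\]
\end{lemma}

\begin{proof}
Cut each $G_i$ into $k$ equal pieces. Map $\{0\}\times[-M,M]$ onto each piece by a similarity, and let $X_i$ be the union of the images of $X$. This gives the length identity. For large $k$, the crosses are disjoint, lie within $\delta$ of $G_i$, and meet $\Sigma$ only at their centers.

By comparison, $0\le u_{\Sigma'}\le u_\Sigma=g\,d^\beta$ near $G_i$. Apply Lemma~\ref{shield} around each piece, after rescaling and dividing by the local maximum of $g$. Remark~\ref{comp} and the continuity of $g$ give
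\[
\mu_{\Sigma'}(G_i\setminus X_i)\le\bigl(\tfrac13+o(1)\bigr)\mu_\Sigma(G_i)\qquad\text{as }k\to\infty .
\]

Every function in $C_0^\infty(\Omega\setminus\Sigma)$ vanishes near $\Sigma'$ for large $k$. Hence $E(u_{\Sigma'})\to E(u_\Sigma)$. By \eqref{conv}, $u_{\Sigma'}\to u_\Sigma$ in $W^{1,p}$, and so $\mu_{\Sigma'}\rightharpoonup\mu_\Sigma$. Using closed neighborhoods of $G_i$, we get $\limsup\mu_{\Sigma'}(G_i\cup X_i)\le\mu_\Sigma(G_i)$.

For the lower bound, let $O$ be a small open neighborhood of $G_i$. Then $\liminf\mu_{\Sigma'}(O)\ge\mu_\Sigma(O)$. By Remark~\ref{comp}, $\mu_{\Sigma'}(O\setminus(G_i\cup X_i))\le\mu_\Sigma(O\setminus G_i)$. Therefore $\mu_{\Sigma'}(G_i\cup X_i)\to\mu_\Sigma(G_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
It suffices to find a continuum of finite positive length in $B$ whose reaction charges a compact $\Ho$-null set. The assertion on the compliance then follows from Lemma~\ref{tube} and \eqref{conv2}. In particular, we may assume that the reactions of polygonal continua in $B$ have no atoms.

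\medskip
\noindent\textit{Step 1. The construction.}
We build polygonal continua $\Sigma^0\subset\Sigma^1\subset\cdots$ with reactions $\mu_j$. Each $\Sigma^j$ comes with a finite family $\mathcal G_j$ of disjoint closed segments of regular points, and each $G\in\mathcal G_j$ has an integer label $\iota(G)$. Let $A_j$ be the union of $\mathcal G_j$.

To start, take a segment $\Sigma^0\subset B$. Let $\mathcal G_0$ consist of one subsegment of regular points, with label $0$. Put $m_0=\mu_0(A_0)>0$.

Given $\Sigma^j$ and $\mathcal G_j$, choose $\epsilon_j>0$ so small that the closed $2\epsilon_j$-neighborhood $F_j$ of $A_j$ lies in $B$ and satisfies $\Ho_\infty(F_j)\le2\Ho(A_j)$. For $j\ge1$ we also require $\epsilon_j\le\epsilon_{j-1}/2$. Apply Lemma~\ref{step} to $\mathcal G_j$, with a small $\delta\le\epsilon_j$, to obtain $\Sigma^{j+1}$.

For each $G\in\mathcal G_j$, take $G$ together with its crosses, and leave out small neighborhoods of the points that are not regular in $\Sigma^{j+1}$. What remains is a finite union of disjoint closed segments, which we call the successors of $G$. Those contained in $G$ keep the label $\iota(G)$, and those contained in the crosses get the label $\iota(G)+1$. Since there are no atoms, we can arrange that all the successors together have $\mu_{j+1}$-measure at least $\mu_j(A_j)-2^{-j-3}m_0$.

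The \emph{weight} of a segment with label $\iota$ at stage $j$ is $2^{j/3-\iota}$. We let $\mathcal G_{j+1}$ consist of the successors of weight at most $4$. The others stay in $\Sigma^{j+1}$, but we discard them from the family.

\medskip
\noindent\textit{Step 2. The sets $A_j$ keep half of the mass.}
Let $G\in\mathcal G_j$ have weight $W$. By Lemma~\ref{step}, the weighted $\mu_{j+1}$-mass of its successors is at most
\[
2^{1/3}W\Bigl(\frac34\mu_j(G)+\frac\delta2\Bigr).
\]
Since $2^{1/3}\cdot3/4<1$ and $\mu_j(G)>0$, we can take $\delta$ so small that this is at most $W\mu_j(G)$ for all $G\in\mathcal G_j$.

Let $S_j$ be the weighted $\mu_j$-mass of $\mathcal G_j$, so that $S_0=m_0$. The successors discarded at stage $j+1$ have weight greater than $4$. Their total mass is therefore at most $(S_j-S_{j+1})/4$. Summing over the stages gives
\begin{equation}\label{mass}
\mu_j(A_j)\ge m_0-\frac{m_0}4-\frac{m_0}4=\frac{m_0}2\qquad\forall j .
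\end{equation}

\medskip
\noindent\textit{Step 3. Their lengths are summable.}
By the length identity in Lemma~\ref{step}, the sum $\sum_{G\in\mathcal G_j}64^{\iota(G)}\Ho(G)$ at most doubles at each stage. On $\mathcal G_j$ we have $\iota\ge j/3-2$. Hence
\begin{equation}\label{length}
\Ho(A_j)\le64^2\,2^{-j}\,\Ho(A_0).
\end{equation}

\medskip
\noindent\textit{Step 4. The limit.}
The compact sets $F_j$ decrease, and $F=\bigcap F_j$ satisfies $\Ho(F)=0$ by \eqref{length}. Let $\Sigma$ be the closure of $\bigcup\Sigma^j$. Everything added after stage $j$ lies in $F_j$, so $\Sigma\subset F\cup\bigcup\Sigma^j$. The length added at stage $j+1$ is $\Ho(A_j)/64$. By \eqref{length}, $\Sigma$ is a continuum of finite length in $B$.

The functions $u_{\Sigma^j}$ decrease and are bounded in $W^{1,p}_0(\Omega)$. Since $p>N$, they converge uniformly. Their limit vanishes on $\Sigma$, and so belongs to $W^{1,p}_0(\Omega\setminus\Sigma)$. Lower semicontinuity and the inequality $E(u_{\Sigma^j})\le E(u_\Sigma)$ give $E(u_{\Sigma^j})\to E(u_\Sigma)$. By \eqref{conv}, applied to $\Sigma^j$ with $v=u_\Sigma$, we have $u_{\Sigma^j}\to u_\Sigma$ in $W^{1,p}$. Hence $\mu_j\rightharpoonup\mu_\Sigma$.

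Since $A_i\subset F_j$ for $i\ge j$, \eqref{mass} yields $\mu_\Sigma(F_j)\ge m_0/2$ for every $j$. Therefore $\mu_\Sigma(F)\ge m_0/2>0$, although $\Ho(F)=0$.
\end{proof}

\end{document}
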